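\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\en}{\operatorname{en}}
\newcommand{\men}{\overline{\operatorname{en}}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\lb}{\operatorname{lb}}
\newcommand{\ub}{\operatorname{ub}}

\begin{document}

\title{The Mean Energy Cost of Uniform Scattering\\ in Broadcast Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The bit-reversal broadcast schedule RBO has two properties. A receiver that
  starts in any time slot locates a key among $n$ frames with at most
  $2\log_2 n+O(1)$ wake-ups, and every interval of $m$ keys is served at least
  once in every $4n/m$ slots. We show that the second property is incompatible
  with the cost $\log_2 n$ of binary search, and we determine the exponent of
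  the trade-off.

  We consider a reliable network and schedules that repeat a fixed permutation
  of the sorted keys. A schedule has \emph{stretch} at most $C$ if it serves
  every interval of $m$ keys within $Cn/m$ slots. Its \emph{mean energy} is the
  expected number of wake-ups in an unsuccessful search, with the starting slot
  and the position of the searched value chosen uniformly. For fixed large $C$
  and $n\to\infty$, the least mean energy at stretch $C$ is
  \[
    \bigl(1+C^{-\theta+o(1)}\bigr)\log_2 n,\qquad
    \theta=\log_\varphi 2-1=0.4404\ldots,
  \]
  where $\varphi$ is the golden ratio and $o(1)$ refers to $C\to\infty$. The
  lower bound also applies to the worst-case energy. The upper bound is
  obtained by an explicit schedule and concerns the mean energy only.
\end{abstract}

\section{Introduction}

In the RBO protocol of Kik \cite{Kik11,Kik12}, a broadcaster sorts $n=2^k$
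frames by their keys, permutes them by bit reversal, and repeats the result
forever. A battery powered receiver may join at any moment and must not miss any
frame that it requests. It maintains the interval of positions at which the
requested keys can still lie, and wakes up only for the frames from this
interval. It needs at most $2k+1$ wake-ups before it meets a requested key or
learns that there is none \cite{Kik12}.

A logarithmic number of wake-ups is only one of the reasons for choosing bit
reversal. The other one, stressed in \cite{Kik12}, is that the frames of every
interval of keys are spread evenly in time. We measure this by the
\emph{stretch}: a schedule has stretch at most $C$ if no interval of $m$ keys is
ever absent for $Cn/m$ slots. RBO has stretch at most $4$. We ask how far the
energy of the receiver can be reduced, by any choice of the permutation, if the
stretch is to remain bounded.

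Let $\varphi=(1+\sqrt5)/2$ and $\theta=\log_\varphi2-1$. Logarithms are binary
unless another base is shown. The \emph{mean energy} is the number of wake-ups
in a search for an absent value, averaged over the starting slots and over the
$n+1$ positions of this value. For permutation schedules in a reliable network
we prove the following:
\begin{itemize}
  \item Every schedule of bounded stretch has mean energy larger than $\log n$
  by a constant factor. At stretch $C\ge2$, and for $n$ large in terms of $C$,
  the factor is $1+\Omega(C^{-\theta}/\log C)$ (Theorem~\ref{thm-lower}).

  \item For every sufficiently large $C$ and every $n$, there is a schedule of
  stretch at most $C$ with mean energy at most
  $(1+O((\log C/C)^{\theta}))\log n+O(C\log C)$ (Theorem~\ref{thm-upper}).
  Thus the exponent $\theta$ is exact.
\end{itemize}
The constants have not been optimized. The schedule of Theorem~\ref{thm-upper}
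shows that the lower bound is nearly tight, and is not proposed as a practical
replacement for RBO. We claim nothing about its worst-case energy or its
behaviour when frames are lost.

\subsection{Example Consequences}

Suppose that several applications share one stream and each owns an interval of
keys, as suggested in \cite{Kik12}. An application with $m$ frames is served
once in $n/m$ slots on average. Stretch $C$ guarantees that it never waits $C$
times longer, however the keys are divided.
\begin{itemize}
  \item With a constant $C$, neither the bound $2k+1$ of \cite{Kik12} nor the
  bound $2k+3$ of \cite{KGK} on the \emph{extra energy} (the number of received
  frames that were not requested) can be improved to $k+o(k)$.

  \item Mean energy $(1+\varepsilon)\log n$ is attainable, for large $n$, with
  a stretch independent of $n$. The least such stretch is
  $\varepsilon^{-1/\theta+o(1)}$ as $\varepsilon\to0$, where
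  $1/\theta=2.27\ldots$

  \item Energy $\log n+O(1)$, in the mean or in the worst case, requires stretch
  at least $(\log n)^{1/\theta-o(1)}$.
\end{itemize}

\subsection{Related Work}

RBO was introduced in \cite{Kik11}. That report gives an instance on which RBO
needs $2k-1$ wake-ups, and estimates the mean energy of RBO by simulation. The
extra energy was bounded by $4k+2$ in \cite{Kik12}, and by $2k+3$ by Kik,
G\k{e}bala and Kuty{\l}owski \cite{KGK}. All these results concern one
permutation. We know of no earlier lower bound for schedules of bounded stretch
other than the counting bound $\log(n+1)$.

Trade-offs between access time and tuning time were studied by Imielinski,
Viswanathan and Badrinath \cite{IVB} and by Khanna and Zhou \cite{KZ}, for
streams that contain separate index buckets. From \cite{IVB} we borrow the idea
of preceding data by a copy of its path in a search tree. In a permutation
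nothing can be copied, so a nearby key has to stand in for each copy. The cost of
this substitution is the source of the exponent $\theta$.

The stretch is a normalized area of the largest empty rectangle in the graph of
the schedule. This quantity is known as \emph{dispersion} \cite{RT}. Search trees
built from evenly distributed sequences were analysed by Devroye \cite{Dev} (Weyl
sequences), by Dekking and van der Wal \cite{DW} (uniformly distributed
sequences), and by Steiner \cite{Ste} (van der Corput sequences). They study the
tree grown from the beginning of a sequence. A single such tree can be balanced,
as it is for RBO started in slot zero. Our lower bound comes from a conflict
between the trees of different starting slots. Gaining a fixed amount on each of
logarithmically many scales is in the spirit of Schmidt's discrepancy theorem
\cite{Sch}. The use of entropy in Lemma~\ref{lem-entropy} is standard, as are
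Fibonacci recurrences for extremal trees (see \cite{Knu}).

\section{Notation and preliminaries}

We write $[[a,b]]$ for the set of integers between $a$ and $b$, inclusive. The
keys are real numbers $\kappa_0<\dots<\kappa_{n-1}$, and $z$ is the \emph{rank}
of $\kappa_z$. Note that $\varphi^2=\varphi+1$ and $\varphi^{1+\theta}=2$. All
constants hidden in the asymptotic notation are absolute.

A \emph{schedule} is a map $\pi:\mathbb Z\to[[0,n-1]]$ of period $n$ that is a
bijection on each period. In slot $t$ the frame of rank $\pi(t)$ is transmitted.
For $C\ge1$, the schedule has \emph{stretch at most $C$} if $m\Delta<Cn$
whenever some $m$ consecutive ranks are all absent from some $\Delta$
consecutive slots.

\subsection{The receiver and its energy}

The receiver knows $\pi$ and the slot number, and starts in a slot $s$ with
$\lb=0$ and $\ub=n-1$. It wakes up in slot $t$ if $\lb\le\pi(t)\le\ub$. If the
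received key is too small it sets $\lb=\pi(t)+1$, and if it is too large it sets
$\ub=\pi(t)-1$.

A searched value that is not a key lies in one of $n+1$ \emph{gaps}. We denote
the gaps by the half-integers $x\in\{-\frac12,\frac12,\dots,n-\frac12\}$. The
protocol then amounts to the following rule:
\begin{quote}
  The receiver $(s,x)$ wakes up in slot $t\ge s$ if and only if neither $\pi(t)$
  nor any rank between $x$ and $\pi(t)$ is transmitted in $[[s,t-1]]$.
\end{quote}
We say that such an earlier transmission \emph{hides} slot $t$. No receiver can
avoid these wake-ups if it learns about the keys only by receiving them, one per
frame, and must never miss a requested frame. Indeed, if $t$ is not hidden, some
sorted sequence of keys agrees with everything transmitted since $s$ and has the
searched value at rank $\pi(t)$.

Let $\en(s,x)$ be the number of wake-ups. The \emph{mean energy} of $\pi$ is
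\[
  \men(\pi)=\frac1{n(n+1)}\sum_{s=0}^{n-1}\sum_x\en(s,x).
\]
Let $\sigma_m$ be the bit-reversal order of length $2^{\lceil\log m\rceil}$ with
the values greater than $m-1$ deleted.

\begin{lemma}\label{lem-delete}
  Delete the ranks greater than $n-1$, with their slots, from a schedule of
  length $n'\ge n$ and stretch at most $C$. The result has stretch at most
  $Cn'/n$, and neither the sum nor the maximum of the values $\en(s,x)$
  increases. RBO has stretch at most $4$, and $\sigma_m$ has stretch at most $8$.
\end{lemma}

\begin{proof}
  An interval absent from $\Delta$ consecutive new slots is absent from at least
  $\Delta$ consecutive old slots. A deleted rank never lies between a remaining
  gap and a remaining rank, so the deletion creates no wake-ups. Any $m$
  consecutive ranks contain an aligned block of $2^a>m/4$ ranks, and RBO serves
  this block once in every $n/2^a$ slots. The last claim follows by deletion.
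\end{proof}

\subsection{Trees $T_s$ and losses $\lambda_s(z)$}

The nodes of the tree $T_s$ are open intervals, and its root is $(-1,n)$. The
ranks $z=\pi(s),\dots,\pi(s+n-1)$ are inserted in this order. The rank $z$ splits
the current leaf $I_s(z)=(y,y')$ that contains it into the children $(y,z)$ and
$(z,y')$. We call $z$ the \emph{pivot} of this node. The \emph{size}
$|(y,y')|=y'-y$ is the number of gaps in the node. The value $\en(s,x)$ is the
depth of the leaf that contains $x$.

With $H$ denoting the binary entropy function, the \emph{loss} of the node
$I_s(z)=(y,y')$ is
\[
  \lambda_s(z)=(y'-y)\Bigl(1-H\Bigl(\frac{z-y}{y'-y}\Bigr)\Bigr).
\]
It lies between zero and the size of the node. A node is \emph{skew} if one child
is at least $\sqrt2$ times as large as the other. Since
$1-H(1/(1+\sqrt2))>1/50$, the loss of a skew node is more than $1/50$ of its
size.

\begin{lemma}\label{lem-entropy}
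  Consider a part of $T_s$ that is a tree with root $I$ in which every node has
  zero or two children. The total loss of its internal nodes is
  $\sum_F|F|\,(\dep(F)+\log(|F|/|I|))$, where $F$ runs over its leaves and
  $\dep(F)$ is the depth below $I$. In particular,
  \[
    \sum_x\en(s,x)=(n+1)\log(n+1)+\sum_z\lambda_s(z).
  \]
\end{lemma}

\begin{proof}
  A node of size $a$ with children of sizes $a'$ and $a''$ has loss
  $a-a\log a+a'\log a'+a''\log a''$. The first terms add up to
  $\sum_F|F|\dep(F)$, and the others telescope.
\end{proof}

\section{The analysis of the receiver's process for an arbitrary schedule}

\begin{theorem}\label{thm-lower}
  Let $\pi$ be a schedule of length $n$ and stretch at most $C$, and let
  $K=\lceil10^6C\rceil$. Then
  \[
    \men(\pi)\ \ge\ \log(n+1)+10^{-5}\,C^{-\theta}
    \Bigl\lfloor\frac{\log n}{2\log K}\Bigr\rfloor .
  \]
\end{theorem}

\begin{proof}
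  We look at the ranks transmitted in one window of time.
  Lemmas~\ref{lem-fib} and~\ref{lem-window} show that they cannot all be close
  to other such ranks unless a loss has already occurred.
  Lemma~\ref{lem-isolated} shows that an isolated rank causes a loss later,
  either for the receivers that start at the beginning of the window or for
  those that start just after it. Then we sum over windows of different lengths.

  \begin{lemma}\label{lem-fib}
    Consider a binary tree with at least two leaves in which every internal node
    has two children. Suppose that at most $\nu$ leaves are marked as
    \emph{thin}, and that of any two consecutive leaves at least one is thin.
    Then $\sum_{F\ \mathrm{thin}}2^{-\dep(F)}\ge\nu^{-\theta}/4$.
  \end{lemma}

  \begin{proof}
    The \emph{ends} of a node are the leftmost and the rightmost leaf below it.
    Both ends of a leaf are the leaf itself. Give a node the weight $0$, $1$ or
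    $\varphi$ if it has $0$, $1$ or $2$ thin ends, respectively.

    The two children of a node have together more thin ends than the node, since
    their inner ends are consecutive leaves. Their total weight is therefore at
    least $1$, $\min\{2,\varphi\}=\varphi$ or $1+\varphi=\varphi^2$ in the three
    cases. It is always at least $1$, and at least $\varphi$ times the weight of
    the parent. Use the first bound at the root and the second one at all other
    internal nodes. This gives
    $\varphi\sum_{F\ \mathrm{thin}}\varphi^{-\dep(F)}\ge\varphi^{-1}$. By
    convexity,
    \[
      \sum_{F\ \mathrm{thin}}2^{-\dep(F)}
      =\sum_{F\ \mathrm{thin}}\bigl(\varphi^{-\dep(F)}\bigr)^{1+\theta}
      \ge\nu^{-\theta}\varphi^{-2(1+\theta)}=\nu^{-\theta}/4.\qedhere
    \]
  \end{proof}

  Fix a slot $s$ and an integer $\Delta$ with $6C\le\Delta\le n$. Let
  $W=\pi([[s,s+\Delta-1]])$ and $L=2Cn/\Delta$. Let $T$ be the part of $T_s$
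  created by inserting $W$. By the bound on the stretch, every leaf of $T$ has
  size less than $Cn/\Delta+1\le L$. For $p\in W$, let $w(p)$ be the distance
  from $p$ to the nearest other element of $W\cup\{-1,n\}$. This is the size of
  the smaller of the two leaves of $T$ with endpoint $p$.

  \begin{lemma}\label{lem-window}
    $\sum_{p\in W}\bigl(\min\{\lambda_s(p),3L\}+w(p)\bigr)\ge nC^{-\theta}/144$.
  \end{lemma}

  \begin{proof}
    The maximal nodes of $T$ of size at most $3L$ partition the gaps. None of
    them is the root, as $3L\le n$. Call such a node \emph{small} if its size is
    at most $L$, and \emph{large} otherwise.

    The sibling of a small node $I$ has size greater than $2L$. So distinct small
    nodes have distinct parents, and the parent of $I$ is skew, with loss at
    least $3L/50\ge3|I|/50$. If the small nodes contain at least half of the
    gaps, the sum is at least $3n/100$ and we are done.

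    Otherwise the number $q$ of large nodes is at least $n/(6L)=\Delta/(12C)$. A
    large node $I$ is not a leaf, so its subtree in $T$ has $\nu_I\ge1$ pivots.
    For each of them mark the smaller adjacent leaf as thin, breaking ties
    arbitrarily. Let $\chi(F)$ be $1$ for thin leaves and $0$ for the others, and
    let $\varepsilon=\sum_F\chi(F)2^{-\dep(F)}$, with depths measured from $I$.
    By Lemma~\ref{lem-fib}, $\varepsilon\ge\nu_I^{-\theta}/4$. The total size of
    the thin leaves is at most $\sum_{p\in W\cap I}w(p)$.
    Lemma~\ref{lem-entropy} and the concavity of the logarithm give
    \begin{align*}
      \sum_{p\in W\cap I}(\lambda_s(p)+w(p))
      &\ge\sum_F|F|\log\frac{|F|/|I|}{2^{-\dep(F)-\chi(F)}}
       \ge-|I|\log\sum_F2^{-\dep(F)-\chi(F)}\\
      &=-|I|\log(1-\varepsilon/2)\ \ge\ L\nu_I^{-\theta}/8 .
    \end{align*}
    Every loss in this sum is at most $|I|\le3L$. Since $\sum_I\nu_I\le\Delta$,
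    convexity yields
    $\sum_I\nu_I^{-\theta}\ge q(\Delta/q)^{-\theta}\ge(n/(6L))(12C)^{-\theta}$.
    It remains to note that $12^\theta<3$.
  \end{proof}

  \begin{lemma}\label{lem-isolated}
    If $p\in W$ and $w(p)\ge3$, then there is a rank $z\notin W$ with
    $|z-p|\le w(p)/3$ and
    $\max\{\lambda_s(z),\lambda_{s+\Delta}(z)\}\ge w(p)/150$.
  \end{lemma}

  \begin{proof}
    Let $\rho=w(p)/3$. Among the ranks $z$ with $0<|z-p|\le\rho$, take the one
    transmitted first from slot $s$ on, say in slot $t$. Then $z\notin W$ and
    $s+\Delta\le t<s+n$. By symmetry assume that $z<p$. We have $I_s(z)=(y,p)$
    for some $y<p-\rho$. If this node is skew, then $\lambda_s(z)\ge\rho/50$.

    Otherwise $z-y<\sqrt2\,(p-z)$, so $p-y<(1+\sqrt2)\rho<w(p)$. Thus
    $y\notin W\cup\{-1\}$, and $y$ is transmitted in $[[s+\Delta,t-1]]$. The rank
    $p$ is not transmitted in these slots, because $\pi$ is a permutation. Hence
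    $I_{s+\Delta}(z)=(y,y')$ for some $y'>p+\rho$. Now
    $y'-z>2(p-z)>\sqrt2\,(z-y)$. This node is skew, and
    $\lambda_{s+\Delta}(z)\ge\rho/50$.
  \end{proof}

  Distinct $p,p'\in W$ yield distinct ranks $z$, since
  $|p-p'|\ge\max\{w(p),w(p')\}$. The ranks with $w(p)\le2$ contribute at most
  $2\Delta$ to $\sum_pw(p)$, and always $w(p)\le L$. By the last two lemmas,
  there is a set of at most $2\Delta$ pairs $(s',z)$, with
  $s'\in\{s,s+\Delta\}$, over which
  \begin{equation}\label{eq-window}
    \sum\min\{\lambda_{s'}(z),3L\}\ \ge\ \frac{nC^{-\theta}}{21600}-\frac\Delta{75}.
  \end{equation}

  For $1\le i\le\lfloor\log n/(2\log K)\rfloor$, let $\Delta_i=K^{2i-1}$. Then
  $6C\le\Delta_i\le n/K$. To avoid counting a loss twice, we cut every number
  $\lambda\ge0$ into the slices
  \[
    [\lambda]_i=\min\{\lambda,n/K^{2i-2}\}-\min\{\lambda,n/K^{2i}\}.
  \]
  They are nonnegative and their sum is at most $\lambda$. For $\Delta=\Delta_i$
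  we have $[\lambda]_i\ge\min\{\lambda,3L\}-n/(K\Delta_i)$. Put
  $Z_i(s)=\sum_z[\lambda_s(z)]_i$. By (\ref{eq-window}),
  \[
    Z_i(s)+Z_i(s+\Delta_i)\ge\frac{nC^{-\theta}}{21600}-\frac{3n}K
    \ge4\cdot10^{-5}\,nC^{-\theta}.
  \]
  So the average of $Z_i(s)$ over a period is at least
  $2\cdot10^{-5}nC^{-\theta}\ge10^{-5}(n+1)C^{-\theta}$. We sum over $i$ and
  apply Lemma~\ref{lem-entropy}.
\end{proof}

\section{A schedule with the optimal exponent}

\begin{theorem}\label{thm-upper}
  There is a constant $C_0$ such that, for all $C\ge C_0$ and $n\ge1$, some
  schedule $\pi$ of length $n$ and stretch at most $C$ satisfies
  \[
    \men(\pi)\le\Bigl(1+O\bigl((\log C/C)^{\theta}\bigr)\Bigr)\log n+O(C\log C).
  \]
\end{theorem}

The proof occupies the rest of this section. We imitate a balanced search tree
whose pivots are transmitted repeatedly. A pivot is replaced by two short
adjacent intervals of ranks, its \emph{guards}. Once a rank from each guard has
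been transmitted, almost all later ones are hidden. A receiver may still pay for
both guards instead of one pivot. We order the transmissions so that this happens
only in the thin leaves of a tree that is nearly extremal for
Lemma~\ref{lem-fib}. Guards use up their ranks faster than other intervals, so
the tree is shifted from time to time to even out the consumption.

Let $d$ be a sufficiently large integer, and let
\[
  M=7d,\quad h=2^M,\quad r=4^d,\quad b=h+2r,\quad
  Q=\lceil4M\varphi^d\rceil,\quad \ell=(9h)^4Q .
\]
In particular $Q\le2^d$. The stretch will be $O(Q)$.

\subsection{Trees $\Phi_i$, cells and arcs}

Each of the trees $\Phi_0$ and $\Phi_1$ is a single thin leaf. For $i\ge2$ let
$\Phi_i=((\Phi_{i-2},\bullet),\Phi_{i-1})$. Here a pair denotes a node with the
given left and right subtrees, and $\bullet$ is a leaf that is not thin. The
following properties are immediate by induction:
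\begin{itemize}
  \item Thin and other leaves alternate, and the first and the last leaf are
  thin.
  \item All leaves have depth at most $i$, and thin leaves have depth at least
  $i-1$.
  \item There are at most $\varphi^i$ thin leaves, and fewer than $2\varphi^i$
  internal nodes.
\end{itemize}
An internal node $p$ separates two consecutive leaves. Exactly one of them is
thin, and we call it \emph{the thin leaf of $p$}.

For now let $n=m_0b^J$, where $J\ge4$ and $m_0$ is specified in
Section~\ref{sec-desc}. Arrange the ranks on a circle. At any moment, for each
$j\in[[0,J]]$, the circle is divided into \emph{cells of level $j$}, each
consisting of $m_j=m_0b^j$ consecutive ranks. A cell is divided into three
\emph{arcs of level $j$}: the \emph{left guard}, the \emph{body} and the
\emph{right guard}. Their \emph{types} are $U$, $B$ and $V$. For $j\ge1$ they
consist of $r$, $h$ and $r$ cells of level $j-1$, respectively, which are called
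the \emph{children} of the arc. When a body is fixed, $U_a$, $B_a$ and $V_a$
denote the arcs of its child $a\in[[0,h-1]]$.

The \emph{tree of a body} of level $j\ge2$ is the complete binary tree of depth
$2M$. Its nodes of depth $M$ are the children of the body, and the leaves below
the child $a$ are the children of $B_a$. Nodes of depth less than $M$ are
\emph{upper} nodes. An upper node separates two adjacent cells of level $j-1$,
and any other internal node separates two adjacent cells of level $j-2$. In both
cases the \emph{guards of the node} are the right guard of the left cell and the
left guard of the right cell.

The guards of the internal nodes and the bodies of the leaves are pairwise
disjoint, and they are placed in the in-order of the tree. For $j\ge3$, the
subtree of the child $a$ is the top half of the tree of $B_a$, with the same
guards.

\subsection{The description of the schedule}\label{sec-desc}

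Every arc of level $j\ge1$ has a \emph{template}. This is a word of length $\ell$
whose letters name smaller arcs inside it by their relative position.

\emph{The template of a guard} consists of $\ell/(3r)$ \emph{sweeps}. A sweep
lists the $3r$ arcs of the children of the guard in order, starting next to the
body of the guard's own cell and moving away from that body.

\emph{The template of a body} of level $j\ge2$ is built as follows:
\begin{enumerate}
  \item For a child $a$, place a copy of $\Phi_d$ in the tree of the body with
  its root at each of the $M$ proper ancestors of $a$. Let $S_a$ be the set of
  nodes that are internal in some copy. It contains the proper ancestors of $a$,
  it is closed under taking ancestors, and $|S_a|\le Q/2$. For each $p\in S_a$
  fix one copy in which $p$ is internal. This determines the thin leaf of $p$.

  \item The \emph{index} for $a$ first lists, in order of nondecreasing depth,
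  one guard of every $p\in S_a$: the guard on the side of $p$ opposite to its
  thin leaf. Then it lists the other guard of every $p\in S_a$.

  \item The \emph{packet} for $a$ is the index for $a$, followed by $Q$ letters
  $B_a$, then $Q-|S_a|$ letters $U_a$, and then $Q-|S_a|$ letters $V_a$. It has
  $Q$ letters of each type.

  \item A \emph{round} takes the children in the order $\sigma_h$ and contains
  three consecutive packets for each of them. Its length is $9hQ$. The template
  consists of $(9h)^3$ rounds.
\end{enumerate}
On level $1$ we use the same definition with $S_a=\emptyset$.

Every template has $\ell/3$ letters of each type. In the template of a body of
level $j\ge2$, let $\gamma$ be the number of letters of type $U$ that name arcs
of level $j-2$. The number is the same for type $V$, and it does not depend on
$j$. Put $\Lambda=3\ell+2\gamma\le5\ell$ and $m_0=g\Lambda$, where $g\le b^2$ is
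a positive integer. The arcs of a cell of level $0$ have $g(\ell+\gamma)$,
$g\ell$ and $g(\ell+\gamma)$ ranks.

An \emph{epoch of level $j$} is a block of $P_j=\Lambda b^{J-j}$ slots that
starts at a multiple of $P_j$. The cells of level $0$ never move. For $j\ge1$,
the cells of level $j$ are fixed during each epoch of level $j$ and are chosen as
follows. In an epoch of level $j-1$, number the cells of level $j-1$ around the
circle, starting with the one that contains rank $0$. This epoch consists of $b$
epochs of level $j$. In the $e$th of them, the cells of level $j$ begin at the
cells whose numbers are congruent to $e$ modulo $b$.

The transmitted rank is found by a chain of \emph{calls}:
\begin{itemize}
  \item The slots of an epoch of level $J$ call the arcs named by the word
  $(UBVU'V')^\gamma(UBV)^{\ell-\gamma}$. Here $U,B,V$ are the arcs of the only
  cell of level $J$, and $U',V'$ are the guards of the first child of $B$.

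  \item A called arc of level $j\ge1$ calls the arc named by the next letter of
  its template. It starts from the first letter in each epoch of level $j$.

  \item A called arc of level $0$, with $m$ ranks, transmits its next rank in
  the cyclically repeated order $\sigma_m$.
\end{itemize}

\begin{lemma}\label{lem-perm}
  In an epoch of level $j\ge1$, every arc of level $j$ is called exactly $\ell$
  times. The transmitted ranks form a schedule of length $n$.
\end{lemma}

\begin{proof}
  We use downward induction, the case $j=J$ being clear. Let $j<J$. In each epoch
  of a higher level, every template of that level is read exactly once. During an
  epoch of level $j$, a cell of level $j$ takes each of the $b$ positions in a
  cell of level $j+1$ once. If $j\le J-2$, it also takes each of the $b^2$
  positions in a cell of level $j+2$ once.

  So its body is called once for each letter of type $B$ in the three templates
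  of level $j+1$, that is, $\ell$ times. For $j\ge1$, each of its guards gets
  $\ell-\gamma$ calls from level $j+1$. It gets $\gamma$ further calls from level
  $j+2$ or, if $j=J-1$, from the letters $U'$ or $V'$. For $j=0$ these two
  numbers are $\ell$ and $\gamma$. Since $n=gP_0$, in the slots $[[0,n-1]]$ each
  arc of level $0$ is called as many times as it has ranks. Then the process
  repeats.
\end{proof}

\subsection{The stretch}

\begin{lemma}\label{lem-stretch}
  The schedule has stretch $O(Q)$.
\end{lemma}

\begin{proof}
  Let $\tau_j=10\cdot9^4Qb^{J-j}$. We first show that any $\tau_j$ consecutive
  slots within an epoch of level $j$ call every arc of level $j$ at least $Q$
  times.

  Any $9hQ$ consecutive letters of a template name every arc of every child at
  least $Q$ times. So if, in a period of time within an epoch of level $i$, all
  arcs of level $i$ are called at least $9hQu$ times, where $u$ is an integer,
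  then all arcs of level $i-1$ are called at least $Qu$ times. For $j\le J-4$ we
  have $\tau_j\ge2P_{j+4}$, so our slots contain a whole epoch of level $j+4$. We
  apply the observation four times. For $j>J-4$ our slots contain $5(9h)^{J-j}Q$
  consecutive slots of one epoch of level $J$. They call each arc of level $J$ at
  least $(9h)^{J-j}Q$ times, and we apply the observation $J-j$ times.

  Now let $I$ be an interval of $m$ ranks. If $m\le4m_0$, then $I$ contains at
  least $m/13$ consecutive ranks of one arc of level $0$. By
  Lemma~\ref{lem-delete}, one of them is transmitted within $O(m_0/m)$ calls to
  this arc. This takes $O(\tau_0m_0/m)=O(Qn/m)$ slots.

  Otherwise $4m_{j-1}<m\le4m_j$ for some $j\in[[1,J]]$. In any epoch of level
  $j$, the interval $I$ contains $D$ consecutive cells of level $j-1$, where
  $m/(2m_{j-1})\le D\le4b$. At least $D/13$ of them are consecutive children of
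  one arc $A$. One of these is reached within $O(Qb/D)$ calls to $A$. For a body
  this follows from the stretch of $\sigma_h$. For a guard $3r$ calls suffice,
  while $D\le13r$ and $r^2\le b$. Hence $I$ is served in any
  $O(\tau_jb/D)=O(Qn/m)$ consecutive slots within an epoch of level $j$. This
  number is $O(Qb^{J-j+1})$, so it is smaller than $P_j$. Any window twice as
  long contains that many consecutive slots of one epoch.
\end{proof}

\subsection{The mean energy}

We omit the gap $n-\frac12$, which adds at most $1$ to the mean energy. We say
that a gap $x$ lies in an arc or a cell if the rank $x+\frac12$ does. Let
$A_j(t)$ be the arc of level $j$ that contains $\pi(t)$ in slot $t$.

A body $A$ of level $j<J$ transmits a rank in two ways. It may be called and read
a letter of its own packet. Or an index of the enclosing body of level $j+1$, if
there is one, may call a guard inside $A$ directly. The letters of one such index
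that fall inside $A$ form a \emph{foreign index} of $A$.

\begin{lemma}\label{lem-index}
  Let $A$ be a body of level $j\in[[2,J-1]]$. Every index of $A$, own or foreign,
  has at most $Q$ letters. For some set of nodes of the tree of $A$ that is closed
  under taking ancestors, it lists one guard of each node in order of depth, and
  then the other guards. No other transmission from $A$ interrupts it. At the
  beginning of an epoch of level $j+1$, no packet of $A$ is in progress.
\end{lemma}

\begin{proof}
  The first two statements follow from the definitions. In an epoch of level
  $j+1$, the body $A$ is called either $3Q$ times per round or $\ell/(3r)$ times
  in total. Both numbers are multiples of $3Q$, which gives the last statement.
  The enclosing body does not call $A$ during its index, so a foreign index is
  not interrupted. A foreign index occurs only when the number of calls to $A$ so
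  far is a multiple of $Q$. An own index lies within the first $Q$ letters of a
  packet, so it is not interrupted either.
\end{proof}

A slot $t$ is \emph{$j$-exceptional} if $j\notin[[1,J-1]]$ or one of the
following holds:
\begin{enumerate}[a)]
  \item $A_j(t)$ contains both $n-1$ and $0$;
  \item $\pi(t)$ lies in the first or the last child of $A_j(t)$;
  \item $t$ is among the first $P_{j+1}/r$ slots of its epoch of level $j+1$.
\end{enumerate}
A wake-up of the receiver $(s,x)$ in slot $t$ is \emph{regular of level $j$} if
$x$ lies in $A_j(t)$ but not in $A_{j-1}(t)$, and $t$ is not $i$-exceptional for
any $i\in[[j-2,j]]$. This requires $j\in[[3,J-1]]$. A wake-up that is not regular
of any level is \emph{irregular}.

\begin{lemma}\label{lem-irregular}
  The irregular wake-ups add $O(QM(1+J/r))$ to the mean energy.
\end{lemma}

\begin{proof}
  First we check that, for $j\in[[1,J-1]]$, the fraction of $j$-exceptional slots
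  is $O(1/r)$. This is clear for c). For a), an arc of level $j$ transmits at most
  $\ell+2\gamma\le P_j/b$ ranks in an epoch of level $j$. For b), note that each
  slot calls at most one arc of level $j$. A guard passes a fraction $2/r$ of its
  calls to its first or last child. A packet for $a$ touches the first or the
  last child of a body only if $a$ is among the first or the last $2^d$ children,
  and $2^{d+1}/h\le2/r$. A foreign index contains only nodes of depth less than
  $d$, and their guards are not in the first or the last child.

  Put a pair $(t,x)$ in \emph{class} $i\in[[0,J]]$ if
  $m_{i-1}<|x-\pi(t)|\le m_i$, where $m_{-1}=0$. Suppose that $t$ is not
  $j$-exceptional for any $j\in[[i-2,i+1]]$. Then $A_{i+1}(t)$ extends at least
  $m_i$ ranks to each side of $\pi(t)$, so it contains $x$. The arc $A_{i-1}(t)$
  is an interval of fewer than $m_{i-1}$ ranks, so it does not contain $x$. Hence
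  every wake-up with this pair is regular, of level $i$ or $i+1$. Thus, for all
  but $O(1)$ classes, only $O(n/r)$ slots of a period can carry irregular
  wake-ups of that class.

  Fix $t$ and $x$, and let $u=|x-\pi(t)|+\frac12$. A wake-up in slot $t$ requires
  that $u$ consecutive ranks be absent from $[[s,t-1]]$. By
  Lemma~\ref{lem-stretch}, this holds for $O(Qn/u)$ starting slots $s$. The sum
  over the gaps of one class is $O(QnM)$, since $\log b$ and $\log m_0$ are
  $O(M)$. We sum over the slots and the classes, and divide by $n(n+1)$.
\end{proof}

For the next two lemmas fix $s$ and $j\in[[3,J-1]]$, and \emph{count} only the
regular wake-ups of level $j$. For such a wake-up in slot $t$, a whole child of
$A_{j-1}(t)$ lies between $x$ and $\pi(t)$. By Lemma~\ref{lem-stretch},
$t-s=O(Qn/m_{j-2})=O(Qb^{J-j+2})$. For large $d$ this is less than $P_{j+1}/r$,
because $P_{j+1}\ge h^4Qb^{J-j-1}$. By c), the slots $s$ and $t$ belong to the
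same epoch of level $j+1$.

We may therefore restrict attention to this epoch, in which all arcs of levels up
to $j+1$ are fixed. Let $A$ be the arc of level $j$ that contains $x$. By a), we
may assume that $A$ is an interval of $[[0,n-1]]$.

\begin{lemma}\label{lem-crude}
  For every gap $x$, the number of counted wake-ups is $O(Mr^2)$.
\end{lemma}

\begin{proof}
  Consider first a guard of level $j-1$ or $j-2$ inside $A$ that does not contain
  $x$. After $3r$ calls it has transmitted from its first and its last child.
  These transmissions hide its other children, so by b) it accounts for at most
  $3r$ counted wake-ups.

  Next let $A'\subseteq A$ be a body of level $j$ or $j-1$. Let $a$ be its child
  that contains $x$ or, if $x$ is outside $A'$, its child nearest to $x$. We claim
  that the other children account for $O(Mr)$ counted wake-ups. Set aside:
  \begin{itemize}
    \item the at most $4Q$ slots that complete the packet and the foreign index of
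    $A'$ in progress at $s$;
    \item for each of the $M$ proper ancestors of $a$, the at most $Q$ slots of
    the first index begun at or after $s$ that contains it;
    \item the slots of those guards of these ancestors that lie outside $a$, which
    give at most $6Mr$ counted wake-ups.
  \end{itemize}
  Take any other slot $t$ with $\pi(t)$ in a child $a'\ne a$, and let $v$ be the
  lowest common ancestor of $a$ and $a'$. Either $t$ follows the index in a packet
  for $a'$, or $t$ is in an index and calls a guard of a proper descendant of $v$.
  In both cases this index contains $v$ and began at or after $s$. So the first
  such index was completed before $t$. It called the guard of $v$ on the side of
  $a'$, which lies between $x$ and $\pi(t)$. Thus $t$ is hidden, and the claim
  follows, as $Q\le r$.

  If $x$ is outside $A'$, then $a$ is the first or the last child, and by b) it
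  gives no counted wake-ups. Hence every arc of level $j-1$ that does not contain
  $x$ accounts for $O(Mr)$ of them. If $A$ is a guard, it has at most $3r$ such
  arcs. If $A$ is a body, we apply the claim to $A'=A$ and add the two other arcs
  of the child that contains $x$.
\end{proof}

\begin{lemma}\label{lem-regular}
  The average over $x$ of the number of counted wake-ups is at most
  $M(1+O((\varphi/2)^d))$.
\end{lemma}

\begin{proof}
  Call $x$ \emph{typical} if its arcs of levels $j-2,\dots,j+1$ are all bodies,
  and no packet and no foreign index of $A$ is in progress just before slot $s$.
  The guards of one level contain a fraction $2r/b$ of the gaps. In a body of
  level $j+1$ that is working on its three packets for a child $c$, the second
  condition can fail only in the $2^d$ children below the ancestor of $c$ of depth
  $M-d$. So the fraction of gaps that are not typical is $O(r/h)$. By
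  Lemma~\ref{lem-crude}, they add $O(Mr^3/h)=O(M2^{-d})$ to the average.

  Let $x$ be typical. It lies in the body of a leaf of the tree of $A$, below some
  child $a$. The counted wake-ups have their ranks in $A\setminus B_a$. A
  transmission from $B_{a'}$, where $a'\ne a$, is hidden: since slot $s$, a guard
  of the lowest common ancestor of $a$ and $a'$ has been called before it.
  Transmissions from $U_0$ and $V_{h-1}$ are not counted, by b). There remain the
  guards of the upper nodes.

  Let $p$ be an upper node. By Lemma~\ref{lem-index} and the form of a packet,
  the first two calls to its guards from slot $s$ on belong to the first index
  that contains $p$, one call to each guard. We consider three cases.

  \emph{The first call.} If $p$ is not an ancestor of $a$, then the lowest common
  ancestor of $p$ and $a$ comes earlier in the index and hides this call. So the
  first calls give at most $M$ wake-ups in total.

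  \emph{The third and later calls.} A call to the guard farther from $x$ is hidden
  by an earlier call to the nearer guard. The sweeps of the nearer guard move away
  from $x$. So a call to it is hidden by the previous call to it, unless it begins
  a new sweep. In that case the slot is $(j-1)$-exceptional by b). None of these
  calls is counted.

  \emph{The second call.} Let $F$ be the thin leaf of $p$ for this index. If $x$
  and $F$ are on opposite sides of $p$, then the first call hides the second.
  Suppose that they are on the same side, but $x$ is not below $F$. The lowest
  common ancestor of $F$ and the leaf containing $x$ then lies between $p$ and $x$
  in the in-order. It is a proper ancestor of $F$, so it belongs to the index, and
  one of its guards was called in the first half of the index. This hides the
  second call. Thus the second call causes a wake-up only if $x$ lies below $F$.

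  It remains to sum the wake-ups at second calls over all typical $x$. For an own
  index, $F$ comes from a copy of $\Phi_d$ in the tree of a body of level $j$. For
  a foreign index, it comes from a copy in the tree of a body of level $j+1$. For
  $i\in\{j,j+1\}$ there are $n/m_i$ bodies of level $i$. In each of them, for every
  $e\in[[0,M-1]]$, there are $2^e$ copies with the root at depth $e$. A copy has
  fewer than $2\varphi^d$ internal nodes $p$, and at most $2^{-(e+d-1)}m_i$ gaps
  lie below the thin leaf of each. The total is at most $8nM(\varphi/2)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
  We have $JM\le\log n$ and $Q/r\le2^{-d}$. By Lemmas~\ref{lem-stretch},
  \ref{lem-irregular} and~\ref{lem-regular}, our schedule of length
  $n=g\Lambda b^J$ has stretch $O(Q)$ and mean energy at most
  \begin{equation}\label{eq-upper}
    \bigl(1+O((\varphi/2)^d)\bigr)\log n+O(QM).
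  \end{equation}

  Now let $n\ge\Lambda b^5$ be arbitrary. Choose $J$ with
  $\Lambda b^{J+1}\le n<\Lambda b^{J+2}$, and let
  $g=\lceil n/(\Lambda b^J)\rceil\le b^2$. Then $n'=g\Lambda b^J$ satisfies
  $n\le n'\le(1+1/b)n$. Build the schedule of length $n'$ and delete its largest
  $n'-n$ ranks. By Lemma~\ref{lem-delete}, the stretch remains $O(Q)$ and the mean
  energy grows by a factor of at most $(1+1/b)^2$. So (\ref{eq-upper}) still
  holds.

  For $n<\Lambda b^5$ use $\sigma_n$. On RBO of length $2^k$ a receiver wakes up
  for at most $2k+3$ frames that it did not request \cite{KGK}. By
  Lemma~\ref{lem-delete}, $\sigma_n$ has stretch at most $8$ and mean energy
  $O(M)$.

  Finally, the stretch is at most $c\,d\varphi^d$ for an absolute constant $c$.
  Given a large $C$, take the largest $d$ with $c\,d\varphi^d\le C$. Then
  $\varphi^d=\Theta(C/\log C)$, so
  $(\varphi/2)^d=(\varphi^d)^{-\theta}=O((\log C/C)^\theta)$ and
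  $QM=O(C\log C)$.
\end{proof}

\begin{corollary}
  Let $E(n,C)$ be the least mean energy of a schedule of length $n$ and stretch at
  most $C$. There are constants $c_1,c_2>0$ such that, for all sufficiently large
  $C$,
  \[
    1+\frac{c_1}{C^{\theta}\log C}
    \ \le\ \liminf_{n\to\infty}\frac{E(n,C)}{\log n}
    \ \le\ \limsup_{n\to\infty}\frac{E(n,C)}{\log n}
    \ \le\ 1+\frac{c_2(\log C)^\theta}{C^{\theta}} .
  \]
\end{corollary}

\begin{proof}
  Divide the bounds of Theorems~\ref{thm-lower} and~\ref{thm-upper} by $\log n$.
\end{proof}

\end{document}
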